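# Dimension of the set of initial phases that escape synchronization by common random impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of initial phases that never synchronize under a given sequence of common Poissonian impulses is analyzed within the random phase map description of a limit-cycle oscillator. The impulses have a fixed intensity and an arbitrary rate. The phase map is real analytic, of degree one, and without rotational symmetry. It is shown that the dimension of this set is discontinuous at the desynchronization threshold: it stays bounded away from one as the Lyapunov exponent rises to zero, and equals one at the threshold. Averaging the box count over impulse sequences hides the jump. The onset of fractality is also analyzed. When a monotonic phase map develops a single generic fold, the dimension is asymptotically proportional to the depth of the fold, with an explicit coefficient.

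## I. INTRODUCTION

Uncoupled limit-cycle oscillators that receive the same fluctuating input tend to forget their initial phases [1,2]. A familiar example is the reproducible firing of a neuron under repeated presentations of one random current [3]. In such an experiment the input is frozen, and only the initial state varies. It is therefore natural to ask which initial phases a given input fails to synchronize.

Nakao, Arai, Nagai, Tsubo, and Kuramoto [4] reduced an impulse-driven oscillator to a random phase map. They showed that a nontrivial monotonic map has a negative Lyapunov exponent $\lambda$ when the inter-impulse intervals are long, and they observed desynchronization by strong impulses (see also [5]). This leaves an intermediate regime, in which the map has folded but $\lambda$ is still negative.

The monotonic case is well understood [6]. In particular, Newman [7] showed that a stably synchronizing invertible circle system leaves exactly one initial phase behind. For non-invertible maps of degree one, Li, Lloyd, and Romaña [8] recently proved that a nondegenerate rotation interval forces positive topological entropy. The transition at $\lambda=0$ has been studied through the intermittent motion of pairs [9,10], with rigorous results for circle maps of degree two by Goverse, Homburg, and Lamb [11], and through the physical measures of random Blaschke products [12]. These studies of the transition concern typical initial conditions. Dimension formulas are available for expanding and for critically finite random maps [13]. To our knowledge, the size of the unsynchronized set near either end of the intermediate regime has not been determined.

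In this paper we treat both ends, under assumptions (A1)–(A3) below. One might expect the unsynchronized set to fill the circle gradually as $\lambda\uparrow0$, and the exponent of its mean box count does tend to one. We prove, however, that for almost every individual input *its dimension stays bounded away from one, and jumps to one at the threshold*. At the other end, when a single generic fold appears, we obtain the exact leading order of the dimension. For the Stuart–Landau oscillator with long intervals, this gives a $3/2$ power law with a closed-form amplitude.

Section II introduces the model. Section III derives general bounds on the dimension. Section IV proves the jump, and Section V proves the onset law. Section VI is a summary.

## II. EXCEPTIONAL SET OF THE RANDOM PHASE MAP

### A. General model

An impulse of intensity $\sigma$ sends the phase $\theta$ to $F(\theta)=\theta+G(\theta,\sigma)$. The phase just after the $n$-th impulse obeys [4]

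$$\theta_{n+1}=F(\theta_n+\xi_n), \tag{1}$$

where $\xi_n$ is the free rotation between impulses. We let $\sigma$ range over a compact interval and assume the following.

* **(A1)** $G$ is real analytic in $(\theta,\sigma)$.
* **(A2)** For each $\sigma$, the periods of $G(\cdot,\sigma)$ are exactly the integers.
* **(A3)** The shifts $\xi_n$ are independent and have, modulo 1, a common density $W$ that does not depend on $\sigma$, with $0<w_0\le W\le w_1<\infty$.

Poissonian impulses with mean interval $\tau$, acting on an oscillator of frequency $\omega$, give $W(\xi)=Ae^{-A\xi}/(1-e^{-A})$ on $[0,1)$, with $A=1/\omega\tau$. Thus (A3) holds at every rate, and also in the limit of long intervals, $W\equiv1$. All our results concern Eq. (1), and not the unreduced differential equation.

Let $\Phi_{j,n}$ be the map $\theta_j\mapsto\theta_n$ of the real line, and let $\Phi_n=\Phi_{0,n}$. We write $\|x\|$ for the distance from $x$ to the integers. The *exceptional set* is

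$$J=\{\theta\in\mathbb R/\mathbb Z:\ \|\Phi_n(\theta)-\Phi_n(0)\|\not\to0\}.$$

Divide the circle into equal closed cells of length $\epsilon$, and let $N(\epsilon)$ count those that meet $J$. We denote the Hausdorff dimension of $J$ by $D_H$, and its upper box dimension by

$$D_B=\limsup_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}\ge D_H .$$

We also use the spatial moments

$$Z_n(p)=\int_0^1|\Phi_n'(\theta)|^p\,d\theta ,$$

in the spirit of the partition functions of [14]. All these quantities depend on the impulse sequence. We write $\mathbb E$ for the average over sequences, and $\mathbb E_n$ for the average conditional on $\xi_0,\dots,\xi_{n-1}$. Positive constants $c,C$ may change from line to line.

### B. Example: Stuart–Landau oscillator

Consider $\dot z=(1+ic_0)z-(1+ic_2)|z|^2z$ with $c_0>c_2\ne0$, and impulses $z\mapsto z+\sigma$ with $0<\sigma<1$. Its phase is $(\arg z-c_2\log|z|)/2\pi$. Differentiating the phase of $e^{i\varphi}+\sigma$, where $\varphi=2\pi\theta$, gives

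$$F'(\theta)=\frac{1+(\sigma/\sigma_m)\cos(\varphi-\alpha)}{|1+\sigma e^{i\varphi}|^2},\qquad \alpha=\arctan c_2,\quad \sigma_m=\frac1{\sqrt{1+c_2^2}}. \tag{2}$$

The map is non-monotonic for $\sigma>\sigma_m$. For $\sigma_m\le\sigma<1$, the set $\{F'\le0\}$ is a single point or arc, so (A2) holds.

### C. Some comments on the mechanism

The following picture is only a guide to the proofs. While two phases are close, their separation follows the linearized dynamics and their derivatives grow alike. The derivatives can differ appreciably only while the phases are far apart. But the separation is bounded on the circle, so on each such occasion it falls behind the linear prediction by a definite factor on average.

To separate many times, a phase therefore needs the derivative along the reference orbit to reach a large maximum. An average over inputs is dominated by the rare sequences that provide this. For one fixed input with $\lambda\le0$, the maximum grows at most subexponentially, and further separations are exponentially rare among initial phases. This cost does not vanish as $\lambda\uparrow0$.

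## III. BOUNDS ON THE DIMENSION

### A. Motion of a pair of phases

For two solutions $x_n,y_n$ of Eq. (1), put

$$u_n=y_n+\xi_n,\qquad s_n=|\sin\pi(x_n-y_n)| .$$

Given the past, $u_n$ has a density between $w_0$ and $w_1$. Moreover,

$$s_{n+1}=s_n|g(u_n,x_n-y_n)|,\qquad g(u,\delta)=\frac{\sin\pi[F(u+\delta)-F(u)]}{\sin\pi\delta}.$$

The function $g$ is analytic and 1-periodic in both variables, with $g(u,0)=F'(u)$. It never vanishes identically in $u$, because $F(u+\delta)-F(u)$ has mean $\delta$ and $F'$ has mean 1.

By compactness, finitely many boxes cover the space of $(u,\delta,\sigma)$ so that, on each box, some $|\partial_u^kg|$ is bounded below. The standard sublevel estimate [15] states that if $|f^{(k)}|\ge c$ on an interval, with $k\ge1$, then $\{|f|\le t\}$ has measure at most $C_k(t/c)^{1/k}$ there. Hence there is $\kappa\in(0,1]$ such that

$$\int_0^1|g(u,\delta)|^{-\kappa}du\le C\quad\text{for all }\delta,\sigma . \tag{3}$$

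In particular, two distinct phases almost surely do not merge in finite time.

The Markov chain $u_n$ has a transition density of at least $w_0$. By Doeblin's theorem, it converges geometrically to a stationary density $\rho\in[w_0,w_1]$, uniformly in $y_0$ and $\sigma$. The law of the whole sequence $(u_n)$ is at most $w_1/w_0$ times the stationary law. Thus, almost surely,

$$\frac1n\log|\Phi_n'(y_0)|\to\lambda=\int_0^1\rho\log|F'|\,du .$$

The series $b(y_0)=\sum_{n\ge0}(\mathbb E\log|F'(u_n)|-\lambda)$ converges uniformly. By Eq. (3), $\log|F'|$ is continuous in $\sigma$ as an element of $L^1$. So $\lambda$ is continuous in $\sigma$, and $b$ is continuous in $(y_0,\sigma)$. By construction,

$$\zeta_n=\log|F'(u_n)|+b(y_{n+1})-b(y_n)\quad\text{satisfies}\quad\mathbb E_n\zeta_n=\lambda . \tag{4}$$

We need two facts about the separations that can be reached.

**(S1)** *For each $r>0$ there are $k$ and $c>0$, independent of the initial pair and of $\sigma$, such that $\min_{n\le k}s_n<r$ with probability at least $c$.*

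**(S2)** *For a fixed non-monotonic $F$ and $r>0$, a pair with $s_0\ge r$ reaches $|x_n-y_n|>1$ with probability bounded below.*

To prove these, let $0<\delta<1$. By (A2), $F(u+\delta)-F(u)$ is nonconstant with mean $\delta$, so its range contains a neighborhood of $\delta$. The size of this neighborhood is uniform on compact subsets of $(0,1)$. Finitely many suitably chosen shifts therefore take any difference in $(0,1)$ to any other. If $F$ is non-monotonic, then $F(u+\eta)<F(u)$ for some $u$ and small $\eta>0$, and the difference $1-\eta$ can be sent to $F(u+1)-F(u+\eta)>1$. Both target conditions are open, so compactness and $W\ge w_0$ give (S1) and (S2).

### B. Collapse of intervals

We say that an interval $B$ *collapses* if the length $|\Phi_nB|$ tends to zero. Let $L=\max|F''|$, and introduce the distortion sum (cf. [16])

$$\Gamma(\theta)=\sum_{n\ge0}\frac{|\Phi_n'(\theta)|}{|F'(\Phi_n(\theta)+\xi_n)|},$$

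which is taken to be infinite if a denominator vanishes. Then

$$\theta\in B,\quad eL|B|\,\Gamma(\theta)\le1\quad\Longrightarrow\quad B\text{ collapses}. \tag{5}$$

Indeed, $|\Phi_{n+1}B|\le|\Phi_nB|\,\big(|F'(\Phi_n(\theta)+\xi_n)|+L|\Phi_nB|\big)$. Induction gives

$$|\Phi_nB|\le|B||\Phi_n'(\theta)|\,e^{eL|B|\Gamma(\theta)}\le e|B||\Phi_n'(\theta)|,$$

and the right side tends to zero because $\Gamma(\theta)<\infty$.

The next statement is a version of the usual criterion for stable synchronization [17].

**(C)** *If $\lambda<0$, then almost surely a phase lies outside $J$ exactly when one of its neighborhoods collapses.*

The ergodic theorem gives $\Gamma(y_0)<\infty$ almost surely. By comparison with the stationary law, there is $r_0>0$ such that $[y_0-r_0,y_0+r_0]$ satisfies condition (5) with probability at least $1/2$, for every $y_0$. Together with (S1), this shows that every pair synchronizes with probability at least some $c>0$. The conditional probability of synchronization given the first $n$ shifts is then always at least $c$, so Lévy's zero-one law shows that the probability is one.

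Thus, almost surely, all rational phases lie outside $J$, and so does every point of a collapsing open interval. Conversely, take $y_0=0$. By the ergodic theorem, $[y_n-r_0,y_n+r_0]$ collapses under the subsequent maps for infinitely many $n$. A phase outside $J$ lies, modulo 1, in the interior of this interval at one such time. It therefore has a collapsing neighborhood.

### C. Upper bound

**(U)** *Suppose that $\lambda<0$, $0<p\le1$, $\int|F'|^{-p}<\infty$, and $\sum_nZ_n(p)<\infty$ almost surely. Then $D_B\le1-p$ almost surely.*

Since $p\le1$,

$$\int\Gamma^p d\theta\le\sum_n\int|\Phi_n'(\theta)|^p\,|F'(\Phi_n(\theta)+\xi_n)|^{-p}d\theta .$$

The conditional mean $\mathbb E_n$ of the $n$-th term is at most $CZ_n(p)$. A nonnegative adapted series converges almost surely wherever the series of its conditional means does, so $\int\Gamma^p<\infty$.

If a cell meets $J$, the concentric interval of triple length does not collapse, by (C). By Eq. (5), $\Gamma>1/(3eL\epsilon)$ throughout that cell. Hence $\epsilon N(\epsilon)\le(3eL\epsilon)^p\int\Gamma^p$, which proves (U).

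### D. Lower bound

Let $\nu(\theta)\ge1$ be the number of preimages of $\theta$ under $F$ on the circle. We run Eq. (1) backward: given $\theta_{j+1}$, choose one of its preimages $u_j$ uniformly and set $\theta_j=u_j-\xi_j$. The transition density of this chain lies in $[w_0,w_1]$. It therefore has a unique stationary density $\hat\rho\in[w_0,w_1]$, which satisfies

$$\hat\rho(\theta)=\int W(u-\theta)\mu(u)\,du,\qquad\mu(u)=\frac{|F'(u)|\,\hat\rho(F(u))}{\nu(F(u))}. \tag{6}$$

Here $\mu$ is the stationary density of $u_j$. Define

$$h=\int\hat\rho\log\nu\,d\theta,\qquad\chi=\int\mu\log|F'|\,du .$$

We obtain a bound of the familiar entropy-over-exponent form [18].

**(L)** *If $F$ is non-monotonic, then $\chi>0$, and $D_H\ge h/\chi>0$ almost surely.*

Take the stationary two-sided chain. Since $\theta_n$ is independent of $\xi_0,\dots,\xi_{n-1}$, the probability that $\|\theta_n-\Phi_n(0)\|<\eta$ is at most $2w_1\eta$. Thus $\theta_0\in J$ almost surely. Also $h>0$, because $\nu\ge3$ on an interval.

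Let $\nu_\eta(\theta)=\nu(\theta)$ if the preimages of $\theta$ are mutually more than $\eta$ apart, and let $\nu_\eta(\theta)=1$ otherwise. Fix $0<h'<h$ and $\chi'>\max(\chi,0)$. For small fixed $\eta$, the ergodic theorem shows that almost surely one of the events

$$\Omega_K:\quad\prod_{j=1}^n\nu_\eta(\theta_j)\ge\frac{e^{nh'}}K,\qquad\prod_{j<n}\big(|F'(u_j)|+L\eta\big)\le Ke^{n\chi'}\quad\text{for all }n\ge0$$

occurs, with $K=1,2,\dots$. For almost every shift sequence $\xi$, the measure $P_\xi(B)=\Pr(\theta_0\in B,\ \Omega_K\mid\xi)$ is therefore carried by $J$, and it is nonzero for some $K$.

Let $B$ be an arc with $P_\xi(B)>0$ and $|B|\le\eta K^{-1}e^{-n\chi'}$. It contains a point whose orbit satisfies the second inequality, so induction gives $|\Phi_jB|\le\eta$ for $j\le n$. Given $\xi$ and the later phases, the backward choice lands in $\Phi_jB$ with probability at most $1/\nu_\eta(\theta_{j+1})$. Hence

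$$\mathbb E\Big[\mathbf 1_{\theta_0\in B}\prod_{j=1}^n\nu_\eta(\theta_j)\ \Big|\ \xi\Big]\le1,$$

and $P_\xi(B)\le Ke^{-nh'}$. It follows that $P_\xi(B)\le C|B|^{h'/\chi'}$ for all arcs. The mass distribution principle gives $D_H\ge h'/\chi'$. Since $D_H\le1$, this forces $\chi>0$ and proves (L).

## IV. JUMP AT THE DESYNCHRONIZATION THRESHOLD

Our main result is the following.

**Theorem 1.** *Assume (A1)–(A3), and suppose that at $\sigma=\sigma_c$ the map $F$ is non-monotonic and $\lambda=0$. There are $p_0>0$ and a neighborhood of $\sigma_c$ such that, for each $\sigma$ in it, the following hold almost surely.*

*(a) If $\lambda\le0$, then $\lim_n n^{-1}\log Z_n(p)=p\lambda$ for all $|p|\le p_0$.*

*(b) If $\lambda<0$, then $p_0\le D_H\le D_B\le1-p_0$.*

*(c) If $\lambda\ge0$, then $J$ has full Lebesgue measure.*

The essential point is that $p_0$ does not depend on $\sigma$. All constants in Secs. IV A–C are uniform in the initial pair and in $\sigma$ near $\sigma_c$.

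### A. Repulsion at small separations

Following the two-point method of [9,11], fix $q\in(0,1]$ and put $v_n=(s_ne^{b(y_n)})^q$. The ratio

$$\frac{\mathbb E_nv_{n+1}}{v_n}=\int W(u-y_n)\,|g(u,x_n-y_n)|^q\,e^{q[b(F(u))-b(y_n)]}\,du$$

is continuous in $(x_n,y_n,\sigma)$. At $s_n=0$ and $\sigma=\sigma_c$, it equals $\mathbb E_ne^{q\zeta_n}$. There $\zeta_n$ has mean zero, and it is nonconstant because $F'$ has a zero. Jensen's inequality shows that the ratio exceeds one. By compactness, there are $r,c>0$ and a neighborhood of $\sigma_c$, all depending on $q$, in which

$$\mathbb E_nv_{n+1}\ge(1+c)v_n\quad\text{whenever }s_n<r .$$

Let $T\le\infty$ be the first time at which $s_n\ge r$. Since $v_n$ is bounded, summing the increments up to $T$ gives

$$\mathbb E\sum_{n<T}s_n^q\le C . \tag{7}$$

Until Sec. IV D we take $q=\kappa$ and fix the corresponding $r$.

We compare the pair with the linearization along $y_n$ by setting

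$$\Psi_n=\log\frac{s_{n+1}}{s_n|F'(u_n)|},\qquad V_n=\log\left|\frac{F'(x_n+\xi_n)}{F'(u_n)}\right|,\qquad R_n=|\Psi_n|+|V_n| .$$

Both $\Psi_n$ and $V_n$ have the form $\log(a/a')$ with $|a-a'|\le Cs_n$. Since $\kappa\le1$,

$$e^{\kappa|\log(a/a')|}\le1+|a-a'|^\kappa\big(a^{-\kappa}+a'^{-\kappa}\big).$$

We combine this with Eq. (3) and with $e^{\kappa R_n/2}\le(e^{\kappa|\Psi_n|}+e^{\kappa|V_n|})/2$ to obtain

$$\mathbb E_ne^{\kappa R_n/2}\le1+Cs_n^\kappa . \tag{8}$$

In particular $\mathbb E_nR_n\le Cs_n^\kappa$, so Eq. (7) yields a constant $C_1$ with

$$\mathbb E\sum_{n<T}R_n\le C_1 . \tag{9}$$

### B. Loss of separation in one round

Choose $r'<r$ so small that

$$\log(r'/r)+2\max|b|+C_1\le-2 .$$

A *round* starts from a pair with $s\ge r$. It runs until $s<r'$, which takes $S$ steps, and then until $s\ge r$ again. The second stage may last forever. By (S1), $\mathbb ES\le C$. We shrink the neighborhood of $\sigma_c$ so that $|\lambda|\,\mathbb ES\le1$ for every starting pair.

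Let $\Psi,V,R$ denote the sums of $\Psi_n,V_n,R_n$ over a round. In the first stage,

$$\sum_{n<S}\Psi_n=\log\frac{s_S}{s_0}-\sum_{n<S}\zeta_n+b(y_S)-b(y_0).$$

By Eq. (4) and optional stopping, $\mathbb E\sum_{n<S}\zeta_n=\lambda\,\mathbb ES$. Using Eq. (9) for the second stage, we find

$$\mathbb E\Psi\le\log(r'/r)+1+2\max|b|+C_1\le-1 . \tag{10}$$

Next we show that, for some $t>0$,

$$\mathbb Ee^{tR}\le C . \tag{11}$$

Let $\Lambda$ be the sum of $s_n^\kappa$ over the round. Its terms are at most 1. From any moment of the round, the expected remainder of this sum is at most a constant $C_2$, by (S1) and Eq. (7). Markov's inequality and the strong Markov property give $\Pr[\Lambda>k(2C_2+1)]\le2^{-k}$.

By Eq. (8) and Jensen's inequality, there is $C_3$ such that $\exp\sum_{j<n}(2tR_j-C_3ts_j^\kappa)$ is a supermartingale for every $t\le\kappa/4$. Fatou's lemma and the Cauchy–Schwarz inequality then give $\mathbb Ee^{tR}\le(\mathbb Ee^{C_3t\Lambda})^{1/2}$. This proves Eq. (11) for small $t$. The same argument applies to a second stage alone.

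Now use $e^x\le1+x+x^2e^{|x|}$. For $|p|\le\beta\le t/2$, Eqs. (10) and (11) give

$$\mathbb Ee^{\beta\Psi+pV}\le1-\beta+C|p|+C\beta^2 .$$

We first choose $\beta$ small, and then $p_0\le\min(\beta,\kappa)$ much smaller, so that

$$\mathbb Ee^{\beta\Psi+pV}\le1-\beta/2\qquad(|p|\le p_0). \tag{12}$$

### C. Moments for a fixed impulse sequence

Take $y_0=0$ and $x_0=\theta\in(0,1)$. Let $T_1,T_2,\dots$ be the starting times of the successive rounds, with $T_1=T$, and put $T_0=0$. Let $R^{(k)}$ be the sum of $R_j$ over $T_k\le j<T_{k+1}$, and set

$$Y_k=\mathbf 1_{T_k<\infty}\exp\sum_{j<T_k}(\beta\Psi_j+pV_j).$$

The strong Markov property and Eqs. (11) and (12) give $\mathbb E[Y_ke^{\beta R^{(k)}}]\le C(1-\beta/2)^k$.

Define $M_n=\max_{0\le j\le n}|\Phi_j'(0)|\ge1$, which does not depend on $\theta$. For $T_k\le n<T_{k+1}$ we have

$$\exp\Big(-\sum_{j<T_k}\Psi_j\Big)=|\Phi_{T_k}'(0)|\frac{s_0}{s_{T_k}}\le\frac{M_n}r .$$

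Consequently,

$$\left|\frac{\Phi_n'(\theta)}{\Phi_n'(0)}\right|^p=\exp\Big(p\sum_{j<n}V_j\Big)\le\Big(\frac{M_n}r\Big)^\beta\sum_{k\ge0}Y_ke^{\beta R^{(k)}} .$$

The last sum does not depend on $n$ and has bounded mean. Integrating over $\theta$, we obtain the key estimate

$$\mathbb E\left[\sup_{n\ge0}\frac{Z_n(p)}{|\Phi_n'(0)|^p\,M_n^\beta}\right]\le C\qquad(|p|\le p_0). \tag{13}$$

Dividing by a known function of the disorder before averaging is the idea behind Morita's constrained annealing [19]. Here the useful function involves the running maximum $M_n$.

*Proof of (a).* If $\lambda\le0$, then almost surely $|\Phi_n'(0)|=e^{n\lambda+o(n)}$ and $M_n=e^{o(n)}$. Equation (13) at $p=\pm p_0$, together with Hölder's inequality, gives $Z_n(p)\le e^{np\lambda+o(n)}$ for all $|p|\le p_0$. The reverse bound follows from $Z_n(p)Z_n(-p)\ge1$.

*Proof of (b).* If $\lambda<0$, then $\sum_nZ_n(p_0)<\infty$ by (a). Equation (3) and (U) give $D_B\le1-p_0$. Near $\sigma_c$, the map has a decreasing branch whose image has length bounded below, so $h\ge c$. Also $\chi\le\log\max|F'|\le C$. After decreasing $p_0$ if necessary, (L) gives $D_H\ge p_0$.

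*Proof of (c).* Fix $\theta\in(0,1)$. Applying Eq. (9) from each deterministic starting time shows that $\sum_n|\Psi_n|<\infty$ almost surely on the event $s_n\to0$. On that event, therefore, $\log|\Phi_n'(0)|\to-\infty$.

For $\lambda>0$, this has probability zero by the ergodic theorem. For $\lambda=0$, it has probability zero by Atkinson's theorem [20], which states that the partial sums of an integrable, ergodic, stationary sequence of mean zero almost surely return infinitely often to every neighborhood of zero. Thus $\theta\in J$ almost surely, and Fubini's theorem completes the proof of Theorem 1. ∎

### D. Average over impulse sequences

The mean box count behaves differently.

*Under the hypotheses of Theorem 1, for every $q\in(0,1]$ there is a neighborhood of $\sigma_c$ in which $\lambda<0$ implies*

$$\mathbb EN(\epsilon)\ge c\,\epsilon^{-(1-q)} . \tag{14}$$

To see this, apply Sec. IV A with this $q$ to the endpoints of a cell of length $\epsilon\le1/2$. The process $v_{\min(n,T)}$ is a bounded submartingale, and by Eq. (7) it tends to zero on $\{T=\infty\}$. Hence $\Pr(T<\infty)\ge c\epsilon^q$.

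By (S2), the image of the cell therefore reaches length 1 with probability at least $c\epsilon^q$. Since $F(\theta+1)=F(\theta)+1$, its length then never falls below 1. By (C) and compactness, a cell disjoint from $J$ collapses, so this cell meets $J$. Summing over cells gives Eq. (14).

Thus the exponent of the mean box count tends to one as $\lambda\uparrow0$, whereas the exponent for almost every single sequence stays at most $1-p_0$.

### E. Example: Stuart–Landau oscillator

For $W\equiv1$ we have $\rho\equiv1$. By Jensen's formula, the circle average of $\log|1+k\cos\varphi|$ is $\log(k/2)$ for $k\ge1$, and that of $\log|1+\sigma e^{i\varphi}|$ is zero. Equation (2) gives

$$\lambda=\log\frac{\sigma}{2\sigma_m}\qquad(\sigma_m\le\sigma<1).$$

If $|c_2|>\sqrt3$, the dimension therefore jumps at $\sigma_c=2\sigma_m$, exactly twice the intensity at which the map folds. Since $\sup|\rho-1|\le\sup|W-1|$, the exponent still changes sign for sufficiently large finite $\tau$. Theorem 1 then applies at its first zero above $\sigma_m$.

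## V. ONSET OF FRACTALITY AT THE LOSS OF MONOTONICITY

We now assume that a single generic fold appears at $\sigma_m$.

* **(A4)** At $\sigma=\sigma_m$, $F'\ge0$ and $F'$ has exactly one zero per period. For $\sigma$ slightly larger, $F'$ has exactly two zeros per period, both simple.

For $\sigma>\sigma_m$, let $I$ be the image of the decreasing branch. We call $\Delta=|I|$ the depth of the fold. As $\sigma\downarrow\sigma_m$, the arc $I$ shrinks to a point $\theta_*$, and $\nu=1+2\cdot\mathbf 1_I$ almost everywhere. Quantities at $\sigma_m$ carry an asterisk, so that

$$\mu_*=F_*'\cdot(\hat\rho_*\circ F_*),\qquad\chi_*=\int\mu_*\log F_*'\,du .$$

**Theorem 2.** *Assume (A1)–(A4). Then $\chi_*>0$, and $\lambda<0$ near $\sigma_m$. As $\sigma\downarrow\sigma_m$, almost surely for each $\sigma$,*

$$D_H,\ D_B=\big(1+o(1)\big)\,\frac{\hat\rho_*(\theta_*)\log3}{\chi_*}\,\Delta , \tag{15}$$

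*where the error has a nonrandom bound. For $W\equiv1$, one has $\hat\rho_*\equiv1$ and $\chi_*=\int F_*'\log F_*'\,du$.*

### A. Lower bound

By Eq. (6), $\hat\rho$ is a convolution of a fixed integrable function with a uniformly bounded one. These densities are therefore equicontinuous. Every limit as $\sigma\to\sigma_m$ solves Eq. (6) at $\sigma_m$, so $\hat\rho\to\hat\rho_*$ uniformly. Hence

$$\chi\to\chi_*,\qquad h=\log3\int_I\hat\rho\,d\theta=\big(\hat\rho_*(\theta_*)\log3+o(1)\big)\Delta . \tag{16}$$

For the forward orbit of any $\theta_0$, define

$$X_n=|\Phi_n'(\theta_0)|\,\hat\rho_*(\theta_n)/\hat\rho_*(\theta_0).$$

At $\sigma_m$, Eq. (6) says that $\mathbb EX_1=1$. Weighting by $X_n$ gives a Markov chain in which $u=\theta+\xi$ has density $W(u-\theta)\mu_*(u)/\hat\rho_*(\theta)$. This density lies between two constant multiples of $\mu_*$, and $\hat\rho_*$ is stationary for the phase. Doeblin's theorem gives, at $\sigma_m$ and uniformly in $\theta_0$,

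$$\mathbb E[X_n\log X_n]=n\chi_*+O(1). \tag{17}$$

Stationarity also gives $\chi_*=\int\hat\rho_*(\theta_0)\,\mathbb E[X_1\log X_1]\,d\theta_0$. This is positive by Jensen's inequality, since $F_*'$ has a zero and so $X_1$ is nonconstant. Now (L) and Eq. (16) give the lower bound in Eq. (15).

### B. Uniform synchronization near the onset

Let $H(\theta)=\int_0^\theta\hat\rho_*$, and put $d_n=H(x_n)-H(y_n)$. At $\sigma_m$, integrating Eq. (6) shows that $d_n$ is a martingale. This device is due to Le Jan (see [6,7]).

Suppose that $\delta=x_0-y_0\in(0,1)$. Then $d_1\in[0,1]$, and $d_1$ is nonconstant. Otherwise $H(F_*(u+\delta))-H(F_*(u))$ would equal a constant for all $u$. By the martingale identity, $H(y+\delta)-H(y)$ would equal the same constant for all $y$. Taking $y=F_*(u)$ would give $F_*(u+\delta)=F_*(u)+\delta$, contrary to (A2).

Strict concavity of $\sqrt{\sin\pi d}$ on $[0,1]$ now shows that the ratio

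$$\mathbb E|\sin\pi d_1|^{1/2}\big/|\sin\pi d_0|^{1/2}$$

is less than one at $\sigma_m$. It extends continuously to integer $\delta$, where it equals $\mathbb EX_1^{1/2}<1$. By compactness, it is at most some $\gamma<1$ for all pairs and all $\sigma$ near $\sigma_m$. Thus

$$\mathbb Es_n^{1/2}\le C\gamma^n,\qquad\mathbb E|\Phi_n'(\theta)|^{1/2}\le C\gamma^n . \tag{18}$$

The second bound implies $\lambda<0$.

### C. Growth of the length of the image

We show that, almost surely,

$$\limsup_{n\to\infty}\frac1n\log Z_n(1)\le h+o(\Delta). \tag{19}$$

Fix $n$. For $0\le j\le n$, let

$$\ell_j=\int_0^1|\Phi_{j,n}'|\,d\theta,\qquad m_j=|\Phi_{j,n}'|/\ell_j .$$

We also write $m_j$ for the probability measure with this density. Counting preimages gives $\ell_j=\ell_{j+1}[1+2m_{j+1}(I)]$, so

$$\log Z_n(1)=\sum_{j=1}^n\log[1+2m_j(I)].$$

We use the inequality

$$\log(1+2x)\le x\log3+2x(1-x)\qquad(0\le x\le1). \tag{20}$$

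It holds because the right side minus the left is concave and vanishes at both ends. Put $k=\lceil(\log\Delta)^2\rceil$. We estimate the two terms of Eq. (20) uniformly over $j\le n-k$.

*1. Mean mass of the fold.* We have $m_j(\theta)=\tilde m_j(\theta+\xi_j)$, where

$$\tilde m_j=\frac{|F'|\cdot(m_{j+1}\circ F)}{1+2m_{j+1}(I)}$$

is a probability density independent of $\xi_j$. Hence $\bar m_j=\mathbb Em_j\le w_1$ for every $j$.

The probability densities $\mathbb E\tilde m_j$ and $|F'|\cdot((\bar m_{j+1}/\nu)\circ F)$ are both dominated by $|F'|\cdot(\bar m_{j+1}\circ F)$, whose mass is at most $1+2w_1\Delta$. They therefore differ by at most $4w_1\Delta$ in $L^1$. If $\mathcal B$ denotes the operator that evolves densities under the backward chain, it follows that

$$\sup|\bar m_j-\mathcal B\bar m_{j+1}|\le C\Delta .$$

The operator $\mathcal B$ contracts $L^1$ distances between probability densities by the factor $1-w_0$, and it maps $L^1$ to $L^\infty$ with norm at most $w_1$. So $\sup|\bar m_j-\hat\rho|\le C\Delta+C(1-w_0)^{k-1}$, and

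$$\mathbb Em_j(I)\,\log3=h+o(\Delta). \tag{21}$$

*2. The fold receives almost all of the mass or almost none.* The rotations that put $x$ inside $I$ and $x'$ outside it have measure at most $\min(\Delta,\|x-x'\|)$. Averaging over $\xi_j$ gives

$$\mathbb E\big[m_j(I)(1-m_j(I))\big]\le w_1\,\mathbb E\iint\min(\Delta,\|x-x'\|)\,m_j(dx)\,m_j(dx').$$

Divide the circle into $\lceil\Delta^{-2}\rceil$ equal cells $Q$. The double integral is at most $\Delta^2+2\Delta[1-\max_Qm_j(Q)]$. We claim that $\max_Qm_j(Q)\to1$ in probability as $\Delta\to0$.

By Eq. (18), outside an event of probability $C\Delta^{-5/2}\gamma^k=o(1)$, the map $\Phi_{j,j+k}$ sends every cell endpoint within $\Delta$ of $y+\mathbb Z$, where $y=\Phi_{j,j+k}(0)$. Since $\Phi_{j,j+k}(1)=y+1$, the endpoints of some cell $Q$ go near different points of $y+\mathbb Z$. The image of $Q$ then covers the circle outside the arc $B$ of radius $\Delta$ about $y$. Therefore

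$$m_j(Q)\ge\frac{\ell_{j+k}}{\ell_j}\,[1-m_{j+k}(B)].$$

By independence, $\mathbb Em_{j+k}(B)\le2w_1\Delta$. Also $\log(\ell_j/\ell_{j+k})$ is nonnegative, with mean at most $2kw_1\Delta=o(1)$. This proves the claim, and hence

$$\mathbb E\big[m_j(I)(1-m_j(I))\big]=o(\Delta). \tag{22}$$

Equations (20)–(22) give $\mathbb E\log Z_n(1)\le n[h+o(\Delta)]+k\log3$.

*3. From the mean to almost every sequence.* Cut time into blocks of $n$ steps. Let $\ell^{(1)},\ell^{(2)},\dots$ be the corresponding independent copies of $Z_n(1)$. The chain rule and $\bar m_0\le w_1$ give

$$\mathbb E\frac{Z_{Kn}(1)}{\ell^{(1)}\cdots\ell^{(K)}}\le w_1^K .$$

Intermediate times are controlled by $Z_{i+1}(1)\le Z_i(1)\max|F'|$. By the Borel–Cantelli lemma and the law of large numbers, the left side of Eq. (19) is at most $[\mathbb E\log Z_n(1)+\log w_1]/n$. Letting $n\to\infty$ proves Eq. (19).

### D. Upper bound

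Fix $0<\chi'<\chi_*$. By Eq. (17), there is $i$ with $\inf_{\theta_0}\mathbb E[X_i\log X_i]>i\chi'$ at $\sigma_m$. There $X_i$ is bounded and has mean one, so

$$\mathbb EX_i^{1-a}=1-a\,\mathbb E[X_i\log X_i]+O(a^2).$$

For a small fixed $a>0$ we thus have $\sup_{\theta_0}\mathbb EX_i^{1-a}<e^{-ai\chi'}$. This strict inequality persists for $\sigma$ near $\sigma_m$. The Markov property then gives $\mathbb EZ_n(1-a)\le Ce^{-a\chi'n}$, so almost surely $Z_n(1-a)\le e^{-a\chi'n+o(n)}$.

For $0<t<a$, Hölder's inequality gives $Z_n(1-t)\le Z_n(1)^{1-t/a}Z_n(1-a)^{t/a}$. Since $Z_n(1)\ge1$, Eq. (19) yields

$$\limsup_n\frac1n\log Z_n(1-t)\le h+o(\Delta)-t\chi' .$$

This is negative once $t>[h+o(\Delta)]/\chi'$. The zeros of $F'$ are simple, so $\int|F'|^{-(1-t)}<\infty$, and (U) gives $D_B\le[h+o(\Delta)]/\chi'$. Since $\chi'<\chi_*$ was arbitrary, Theorem 2 follows. ∎

Averaging again gives a different answer. For $W\equiv1$, we have $\mathbb EZ_n(1-t)=(\int|F'|^{1-t})^n$ and $\int|F'|=1+2\Delta$. The averaged moment therefore stops growing at $t\sim2\Delta/\chi_*$. This exceeds the true dimension by the factor $2/\log3$, whatever the shape of the map.

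### E. Example: Stuart–Landau oscillator

Take $W\equiv1$. Equation (2) satisfies (A4), and its denominator at the emerging fold equals $c_2^2/(1+c_2^2)$. Integrating the negative part of $F'$ gives

$$\Delta\sim\frac{2\sqrt2}{3\pi}\,(1+c_2^{-2})\Big(\frac\sigma{\sigma_m}-1\Big)^{3/2}.$$

With $z=e^{i\varphi}$ and $f(z)=\log[(1+e^{-i\alpha}z)/(1+\sigma_mz)]$, we can write

$$F_*'=\mathrm{Re}\Big[(1-ic_2)\sum_{k\ge0}(-\sigma_m/z)^k\Big],\qquad\log F_*'=2\,\mathrm{Re}f(z)-\log2 .$$

Parseval's identity gives $\chi_*=\mathrm{Re}[(1-ic_2)f(-\sigma_m)]-\log2$. Since $f(-\sigma_m)=\log(1+i/c_2)$,

$$\chi_*=\tfrac12\log(1+c_2^{-2})+c_2\arctan(1/c_2)-\log2 .$$

For the value $c_2=-1$ used in [4], Theorem 2 becomes

$$D_H,\ D_B\sim\frac{16\sqrt2\,\log3}{3\pi(\pi-2\log2)}\,\big(\sqrt2\,\sigma-1\big)^{3/2}\approx1.50\,\big(\sqrt2\,\sigma-1\big)^{3/2}.$$

## VI. SUMMARY

We studied the initial phases that a fixed sequence of common impulses fails to synchronize, for analytic phase maps of degree one without rotational symmetry. When a single generic fold appears, this set acquires a dimension asymptotically proportional to the depth of the fold, although the Lyapunov exponent remains negative. Monotonicity, which enters [4] as a sufficient condition for synchronization, thus marks a transition of its own.

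At the desynchronization threshold, the dimension jumps to one. The reason is that, for a fixed input, the growth rate of $Z_n(p)$ is exactly $p\lambda$ on an interval of $p$ that does not shrink as $\lambda\uparrow0$. Near both transitions, averaging over inputs overestimates the dimension.

We have not determined the size of the jump, or shown that the dimension has a one-sided limit at the threshold. These questions remain open, as does the extension to the unreduced oscillator.

## REFERENCES

[1] A. S. Pikovsky, Radiophys. Quantum Electron. **27**, 390 (1984).

[2] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004).

[3] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[4] H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, Phys. Rev. E **72**, 026220 (2005); arXiv:nlin/0505029.

[5] K. Arai and H. Nakao, Phys. Rev. E **77**, 036218 (2008).

[6] V. A. Antonov, Vestnik Leningrad. Univ. Mat. Mekh. Astronom., no. 2, 67 (1984); Y. Le Jan, Ann. Inst. H. Poincaré Probab. Statist. **23**, 111 (1987); D. Malicet, Commun. Math. Phys. **356**, 1083 (2017).

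[7] J. Newman, arXiv:1502.07618.

[8] Z. Li, S. Lloyd, and S. Romaña, arXiv:2606.16498.

[9] P. H. Baxendale and D. W. Stroock, Probab. Theory Relat. Fields **80**, 169 (1988).

[10] L. Yu, E. Ott, and Q. Chen, Phys. Rev. Lett. **65**, 2935 (1990); A. S. Pikovsky, Phys. Lett. A **165**, 33 (1992).

[11] V. P. H. Goverse, A. J. Homburg, and J. S. W. Lamb, arXiv:2503.08244.

[12] C. González-Tokman and R. Oldfield, arXiv:2607.15488.

[13] V. Mayer, B. Skorulski, and M. Urbański, arXiv:0805.4580; J. Atnip and M. Urbański, arXiv:1810.05013.

[14] F. J. Romeiras, C. Grebogi, and E. Ott, Phys. Rev. A **41**, 784 (1990).

[15] A. Carbery, M. Christ, and J. Wright, J. Amer. Math. Soc. **12**, 981 (1999).

[16] W. Shen, Proc. London Math. Soc. **107**, 1091 (2013).

[17] J. Newman, arXiv:1408.5599.

[18] L.-S. Young, Ergodic Theory Dynam. Systems **2**, 109 (1982); H. Kantz and P. Grassberger, Physica D **17**, 75 (1985).

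[19] T. Morita, J. Math. Phys. **5**, 1401 (1964).

[20] G. Atkinson, J. London Math. Soc. (2) **13**, 486 (1976).
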